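# Transfer learning for functional linear regression: the exact role of covariance similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer learning (TL) for scalar-on-function regression is usually analysed under the assumption that each source has a covariance similar to that of the target. For datasets of $n$ curves observed with noise at $J$ points, Yang and Zhou (2026) obtained for their control-variates estimator a bound that optimizes to $(\kappa/n)^{4/5}+J^{-4/5}$, where $\kappa$ measures covariance dissimilarity. We show that this estimator needs no similarity condition and converges at the faster rate $n^{-9/10}+J^{-1}$.

We then identify where $\kappa$ does matter. Suppose that an unknown set of $s$ among $K$ sources is transferable and that the other sources are arbitrary. For all $s\le K/2$ we determine the minimax prediction rate up to constants, under second-moment conditions and a nondegeneracy condition. Pooling depends only on the average covariance of the transferable sources. Not knowing which sources they are costs $\min(\kappa,s)\log(eK/s)/n$ for densely observed curves with a common slope, until the target-only rate is reached. One estimator, computed from summary statistics, attains the rate without knowing $s$ or any similarity parameter.

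## 1 Introduction

Samples of curves are often small, and related samples may be held by institutions that cannot release individual records. Transfer learning (TL) uses such source datasets to improve a fit on a target dataset. The sources may differ from the target in their regression coefficients and in the covariance of their curves. The analyst seldom knows which of them are useful.

A common approach fits the pooled sources and then corrects the fit on the target (Li, Cai and Li, 2022). Lin and Reimherr (2024) developed it for scalar-on-function regression (SoFR) with fully observed curves. They require comparable covariance operators and, when the transferable set is unknown, a separation between useful and useless sources. Hu and Lin (2025) and Jiao and McKeague (2025) study other forms of transfer in SoFR.

Yang and Zhou (2026), hereafter YZ, proposed a control-variates (CVS) estimator and a penalized version (pCVS). Both need only summary statistics and allow noisy, discretely observed curves. For a fixed number of sources, their main bound is

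$$O_p\big(\lambda+\rho+J^{-1}\rho^{-1/4}+n^{-1}\lambda^{-1/4}J^{\xi}\big).\tag{1}$$

Here $\lambda$ and $\rho$ are smoothing parameters, and $J^\xi$ bounds the ratio of the target covariance to that of every source. The best tuning gives $(J^\xi/n)^{4/5}+J^{-4/5}$, which shows no gain from the sources.

We improve this result in two ways. First, we remove $J^\xi$ and the accompanying condition for CVS and pCVS themselves, and we reduce the smoothing and variance terms. Second, we let the number of sources grow and find the minimax rate when the transferable set is unknown and contains at most half of them. This rate separates two notions of similarity. Collective similarity governs the gain from pooling. Source-by-source similarity, the notion in (1), governs the cost of selecting sources.

For a single dataset, the exponent $9/10$ is due to Crambes, Kneip and Sarda (2009); see Yan and Yao (2026) for recent minimax theory under discrete sampling. Limits on adapting to unknown sources were established by Hanneke and Kpotufe (2022) and by Chakraborty and Maity (2026). The latter assume that every local estimator is accurate in all directions, which corresponds to bounded dissimilarity. Tian, Li and Avella Medina (2026) study contaminated multi-task learning. Closest to our second result is list-decodable regression from batches (Das et al., 2023; Diakonikolas et al., 2025). There the clean batches share one covariate law, and the algorithms are efficient but have errors polynomial in $K/s$.

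Several of our tools are borrowed. Verifying a short list on trusted data is an idea of Charikar, Steinhardt and Valiant (2017). Our comparisons follow Birgé (2006) and Lugosi and Mendelson (2020), and our reweighting is in the spirit of Clarkson (1995) and Freund et al. (1997). Gram matrices are handled by a form of the small-ball method (Mendelson, 2015). The lower bound uses a theorem of Kashin (1977), the entropy argument of Spencer (1985), and mixture matching as in Chen, Gao and Ren (2018).

Section 2 describes the model and Section 3 the estimators. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the appendix.

## 2 Problem formulation

There are $K+1$ mutually independent datasets of $n$ subjects each, and dataset $0$ is the target. The model for dataset $k$ is

$$Y_i^{(k)}=\langle X_i^{(k)},\beta^{(k)}\rangle_{L^2}+\varepsilon_i^{(k)},\qquad Z_{i,j}^{(k)}=X_i^{(k)}(t_j)+\epsilon_{i,j}^{(k)},\tag{2}$$

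where $t_j=(j-1)/J$, $j=1,\dots,J$, and $J\ge2$. This is the grid of YZ without its right endpoint, which duplicates the left one for periodic curves. We observe $Y_i^{(k)}$ and $Z_i^{(k)}\in\mathbb R^J$. Indices are dropped for a generic subject.

Let $\phi_1=1,\phi_2,\dots$ be the trigonometric basis, and put $w_m=(2\pi\lfloor m/2\rfloor)^4$. The periodic Sobolev norm is
$$\|f\|_{\mathcal H}^2=\sum_m(1+w_m)\langle f,\phi_m\rangle_{L^2}^2,\qquad\text{and}\quad m^4\le1+w_m\le100m^4 .$$
Set $M=1+2\lfloor(J-1)/2\rfloor$, $\phi=(\phi_1,\dots,\phi_M)^\top$, $W=\mathrm{diag}(w_1,\dots,w_M)$ and $\Phi=[\phi_m(t_j)]_{j,m}$. Then $\Phi^\top\Phi=JI$. For $\rho\in[0,1]$, the smoothed curve is
$$\widehat X=\phi^\top\hat b,\qquad \hat b=(I+\rho W)^{-1}\Phi^\top Z/J.$$

Following YZ, we consider an estimation error and a prediction error:
$$\|\hat\beta-\beta^{(0)}\|^2_{\widehat C^{(0)}}=\frac1n\sum_{i=1}^n\langle\widehat X_i^{(0)},\hat\beta-\beta^{(0)}\rangle_{L^2}^2,\qquad
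\mathcal E(\hat\beta)=\mathrm E_{\rm new}\big(\langle X,\beta^{(0)}\rangle_{L^2}-\langle\widehat X,\hat\beta\rangle_{L^2}\big)^2 .$$
The expectation $\mathrm E_{\rm new}$ is over a new target subject. For a positive semidefinite matrix $Q$ we write $\|v\|_Q^2=v^\top Qv$.

## 3 Methodology

### 3.1 Control-variates method

Let $D_k$ be the matrix with rows $\hat b_i^{(k)\top}$. With the normalization used in the proofs of YZ, define
$$\Omega_k=D_k^\top D_k/n,\quad H_k=\Omega_k+\lambda W,\quad P_k=H_k\Omega_k^{-1}H_k,\quad \hat c_k=H_k^{-1}D_k^\top Y^{(k)}/n .$$
The method presupposes that each $\Omega_k$ is invertible. Given an estimate $\hat v_k$ of the error variance, the estimated precision of $\hat c_k$ is $\widehat P_k=nP_k/\hat v_k$.

The mean of $\hat c_k$ is estimated by replacing the responses with their fitted values. This leaves the deviation $d_k=\hat c_k-H_k^{-1}\Omega_k\hat c_k$. The CVS estimator of YZ can then be written as $\hat\beta_C^{(0)}=\phi^\top\hat c_C$, where

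$$\hat c_C=\hat c_0-d_0+\Big(\sum_{k=0}^K\widehat P_k\Big)^{-1}\sum_{k=0}^K\widehat P_kd_k.\tag{3}$$

Their pCVS estimator is $\hat\beta_{PC}^{(0)}=\phi^\top\hat c_{PC}$, where $\hat c_{PC}$ is the component $c_0$ of the minimizer of

$$\sum_{k=0}^K\|\hat c_k-c_k\|_{\widehat P_k}^2+\zeta\sum_{k=1}^K\|c_0-c_k\|_2.\tag{4}$$

### 3.2 Screening-based transfer learning

We now construct an estimator for large $K$, called S-TL. Put
$$x=(I+W)^{-1/2}\hat b,\qquad \beta_u=\phi^\top(I+W)^{-1/2}u,$$
so that $\langle\widehat X,\beta_u\rangle_{L^2}=x^\top u$. Split each dataset into Parts I, II and III, each of size $n_1=\lfloor n/3\rfloor$.

Part III of the target supplies a seminorm and a family of linear functionals:
$$\|v\|_*=\frac1{n_1}\sum_i|x_i^\top v|,\qquad f_{uv}(y)=\frac1{n_1}\sum_i\mathrm{sign}\{x_i^\top(u-v)\}\,x_i^\top y .$$
They satisfy $f_{vu}=-f_{uv}$, $|f_{uv}(y)|\le\|y\|_*$ and $f_{uv}(u-v)=\|u-v\|_*$.

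Part I supplies candidates. Dataset $k$ reports $G_k=n_1^{-1}\sum_ix_ix_i^\top$ and $g_k=n_1^{-1}\sum_ix_iY_i$. For a nonempty set $\mathcal A$ of datasets, let
$$\hat u_{\mathcal A,\lambda}=\Big\{\sum_{k\in\mathcal A}(G_k+\lambda I)\Big\}^{-1}\sum_{k\in\mathcal A}g_k,\qquad
u_{\mathcal A,\lambda}\in\arg\min_{\|u\|_2\le1}\|u-\hat u_{\mathcal A,\lambda}\|_* .$$

Part II supplies votes. Given $B\le n_1$, dataset $k$ cuts Part II into $B$ blocks of size $N=\lfloor n_1/B\rfloor$. For each block it reports $\tilde u=(G+I/N)^{-1}g$, where $G$ and $g$ are the block averages of $xx^\top$ and $xY$. Write $u\succ_{k,B}v$ if
$$f_{uv}\big(\tilde u-(u+v)/2\big)>0\quad\text{for more than half of the blocks.}$$
The relations $u\succ_{k,B}v$ and $v\succ_{k,B}u$ never hold together.

Fix $\delta\in(0,1)$, put $b=\lceil\log(40/\delta)\rceil$, and assume $n\ge3b$. In the first algorithm the sources shorten the list of candidates.

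**Algorithm 1 (screening).** The inputs are an integer $\ell\ge1$ and a penalty $\lambda$.

1. Let $\mathbb A_\ell$ consist of the nonempty subsets of $\{1,\dots,K\}$ of size at most $Ke^{1-\ell}$. Let $\nu_0$ be uniform on $\mathbb A_\ell$, and put $B=11\ell+b$.
2. For $k=1,\dots,K$, call $\mathcal A$ a *winner* of round $k$ if
$$\nu_{k-1}\{\mathcal A':u_{\mathcal A,\lambda}\not\succ_{k,B}u_{\mathcal A',\lambda}\}\le e^{-11\ell}.$$
Multiply the weight of each winner by $e^{10\ell}$ and renormalize to obtain $\nu_k$.
3. Draw $\lceil e^{12\ell+b}\rceil$ sets independently from $K^{-1}\sum_{k=1}^K\nu_{k-1}$. Their candidates form the *short list*.

In the second algorithm the target chooses. Let $\tau_B^2=C_0(B/n+1/J)$, where $C_0$ is the constant in Lemma 4.

**Algorithm 2 (S-TL).**

1. For integers $1\le\ell\le\log(eK)$ and $0\le j\le\lceil\log_2n\rceil$, take $\lambda=2^j/n$. Consider the *full list* $(u_{\mathcal A,\lambda})_{\mathcal A\in\mathbb A_\ell}$ and the short list.
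2. Give each entry $u$ of a list the level $B(u)=\lceil\log(\text{length of the list})\rceil+\ell+j+b$. Omit lists whose level exceeds $n_1$. Add the entry $u_{\{0\},\lambda}$ with $\lambda=n^{-9/10}+J^{-1}$ and level $b$.
3. For entries $u,v$, let $B=\max\{B(u),B(v)\}$. If $\|u-v\|_*>4\tau_B$, then $u$ *defeats* $v$ when $u\succ_{0,B}v$. Otherwise $u$ defeats $v$ when $B(u)<B(v)$.
4. Choose an entry $\hat u$ that minimizes $\mathrm{rad}(u)=\max\{\|u-v\|_*:u\text{ does not defeat }v\}$. Output $\hat\beta_S^{(0)}=\beta_{\hat u}$.

Each source communicates once. For fixed $\delta$, it sends one matrix and $O\{\log^2(eK)\}$ vectors.

## 4 Theoretical results

The first two conditions concern a single dataset. The bounds in C1 are set to one for convenience; other fixed bounds change only constants.

**C1.** The subjects are i.i.d. and follow (2), with
$$\mathrm E\|X\|_{\mathcal H}^2\le1,\quad\|\beta^{(k)}\|_{\mathcal H}\le1,\quad \mathrm E\,\epsilon\epsilon^\top\preceq I_J,\quad \mathrm E(\varepsilon\mid X,\epsilon)=0,\quad \mathrm E(\varepsilon^2\mid X,\epsilon)\le1 .$$

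**C2.** For a constant $A$ and all $v\in\mathbb R^J$, $\ \mathrm E(v^\top Z)^2\le A(\mathrm E|v^\top Z|)^2$.

**C3.** There is a set $\mathcal K$ of $s\ge1$ sources such that the target and the sources in $\mathcal K$ satisfy C1 and C2. Moreover, with $\Gamma_k=\mathrm EZ^{(k)}Z^{(k)\top}$,
$$\Gamma_0\preceq\frac{\bar\kappa}s\sum_{k\in\mathcal K}\Gamma_k,$$
and for each $k\in\mathcal K$,
$$\Gamma_0\preceq\kappa\Gamma_k,\qquad \mathrm E\langle X^{(k)},\beta^{(k)}-\beta^{(0)}\rangle_{L^2}^2\le h^2 .$$
Here $1\le\bar\kappa<\infty$ and $\bar\kappa\le\kappa\le\infty$. The value $\kappa=\infty$ means that no individual comparison is assumed. Sources outside $\mathcal K$ have arbitrary laws.

Condition C1 asks for the smoothness used in the proofs of YZ, with second moments in place of fourth moments. Condition C2 holds for centered Gaussian data and, by Hölder's inequality, under the usual bounded kurtosis condition. In C3, $\kappa$ is the population counterpart of $J^\xi$. The collective parameter $\bar\kappa$ can equal one even when no finite $\kappa$ exists.

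Our first result concerns the estimators of YZ. It assumes no relation between the covariances.

**Proposition 1.** *Fix $K$ and let $\lambda\in(0,1]$. Suppose that every dataset satisfies C1 and that $\hat v_k+\hat v_k^{-1}=O_p(1)$ for every $k$. Put*
$$a_n=\lambda+\rho^2+J^{-1}+n^{-1}\{\lambda^{-1/9}+(J\lambda)^{-1/4}\}.$$

*(i) We have $\|\hat\beta_C^{(0)}-\beta^{(0)}\|^2_{\widehat C^{(0)}}=O_p(a_n)$.*

*(ii) If $\|H_0^{-1}\|_2=O_p(\lambda^{-1})$, then $\|\hat\beta_{PC}^{(0)}-\beta^{(0)}\|^2_{\widehat C^{(0)}}=O_p(a_n+n^{-2}\lambda^{-1}\zeta^2)$.*

*(iii) If in addition the target satisfies C2 and $\lambda\ge1/n$, the same two bounds hold for $\mathcal E(\hat\beta_C^{(0)})$ and $\mathcal E(\hat\beta_{PC}^{(0)})$.*

Any consistent estimator of a positive variance may serve as $\hat v_k$. The bound on $H_0^{-1}$ involves the target alone, and YZ also use it, citing Li and Hsing (2007). We bound the errors themselves, whereas YZ bound their conditional means.

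Each term of $a_n$ is at most its counterpart in (1). Taking $\lambda=n^{-9/10}+J^{-1}$ and $\rho\le J^{-1/2}$ gives the rate $n^{-9/10}+J^{-1}$. By Proposition 3, this is the minimax prediction rate for fixed $K$.

**Remark 1.** The proofs of YZ use fitted values, as in (3). Their Appendix A.2 uses a quadrature rule instead, which on our grid is $J^{-1}\sum_jZ_{i,j}\,\phi(t_j)^\top\hat c_k$. The two agree for $\rho=0$. Proposition 1 also holds for the quadrature version whenever $\rho^2+J^{-1}=O(\lambda)$.

We now allow any $K$. Put $L=\log(eK/s)$ and $\eta=h^2+J^{-1}$, and define

$$\mathcal R=\frac1J+\min\bigg[n^{-9/10},\ \underbrace{\Big(\frac{\bar\kappa}{ns}\Big)^{9/10}+\bar\kappa\eta}_{\text{pooling}}+\underbrace{\min\Big\{\frac{sL}n,\ \kappa\Big(\frac Ln+\eta\Big)\Big\}}_{\text{selection}}\bigg].\tag{5}$$

**Proposition 2.** *Let $\rho\le J^{-1/2}$. Under C3, with probability at least $1-\delta$,*
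$$\mathcal E(\hat\beta_S^{(0)})\le C\mathcal R,$$
*where $C$ depends only on $A$ and $\delta$. If only the target satisfies C1 and C2, the bound holds with $n^{-9/10}+J^{-1}$ in place of $\mathcal R$.*

S-TL does not use $\mathcal K,s,\bar\kappa,\kappa$ or $h$. The bound therefore holds for the best admissible choice of these quantities. The next result shows that it cannot be improved, even with access to the raw data.

**Proposition 3.** *There are absolute constants $A_0,c>0$ such that the following holds for $A\ge A_0$ and $s\le K/2$. Let $\hat m$ be any prediction rule built from all the raw data, possibly randomized and possibly depending on $s,\bar\kappa,\kappa,h$. Then some law satisfying C3 gives*
$$\Pr\Big[\mathrm E_{\rm new}\{\langle X,\beta^{(0)}\rangle_{L^2}-\hat m(Z)\}^2\ge c\mathcal R\Big]\ge\frac12 .$$
*For $s>K/2$, the same holds with the selection term deleted from (5).*

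**Remark 2.** If $h=0$ and $J\ge n$, the selection term has order
$$\frac{\min(\kappa,s)\log(eK/s)}n .$$
For $s\le K/2$, it rises linearly in $\kappa$ from $\log(eK/s)/n$ to the order of $n^{-1}\log\binom Ks$, the cost of letting the target search all subsets.

For example, let $\bar\kappa=1$, $K=2s$ and $s\ge n^{1/9}$. If $\mathcal K$ is known, Lemma 3 gives error $O_p(1/n)$ for every $\kappa$. If $\mathcal K$ is unknown, the minimax rate is $\min(\kappa,n^{1/10})/n$. Individual dissimilarity can thus cancel the whole gain from sources that jointly cover the target.

**Remark 3.** If the target has bounded kurtosis, $\mathrm E(v^\top Z)^4\le A'\{\mathrm E(v^\top Z)^2\}^2$ for all $v$, then Proposition 2 extends to $\|\hat\beta_S^{(0)}-\beta^{(0)}\|_{\widehat C^{(0)}}^2$. The probability becomes $1-2\delta$, and $C$ also depends on $A'$.

## 5 Conclusion and discussion

Source-by-source covariance similarity is not needed for the convergence of CVS, or for pooling a known transferable set. It determines how well the sources can check one another, and hence the cost of an unknown transferable set.

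Three limitations remain. First, S-TL may examine exponentially many subsets, so it settles the statistical question only. Second, we do not claim that the selection term is sharp for $s>K/2$. Third, the lower bound uses the breadth of C1 and C3. The term $\kappa L/n$ is obtained with heavy-tailed heteroscedastic errors and with other sources that need not obey (2). The terms $\bar\kappa/J$ and $\kappa/J$ are obtained with measurement errors correlated with the curve. Narrower models may allow smaller rates. For $\kappa=\infty$, the selection term requires none of these devices.

## Appendix A. Technical details

Let $\theta_m=(1+w_m)^{1/2}\langle\beta^{(0)},\phi_m\rangle_{L^2}$ for $m\le M$. Then $\|\theta\|_2\le1$ and $\langle\widehat X,\beta^{(0)}\rangle_{L^2}=x^\top\theta$. Put $\Sigma_k=\mathrm Ex^{(k)}x^{(k)\top}$. Since $x$ is the same linear function of $Z$ in every dataset, the matrix inequalities in C3 hold for the $\Sigma_k$.

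Suppose that $Q\succeq0$, that $\Lambda\succeq0$ is diagonal, and that $H=Q+\Lambda$ is invertible. From $(H^{-1})_{mm}\ge1/H_{mm}$ we obtain

$$\mathrm{tr}(QH^{-1})=\sum_m\{1-\Lambda_{mm}(H^{-1})_{mm}\}\le\sum_m\frac{Q_{mm}}{Q_{mm}+\Lambda_{mm}}.\tag{S1}$$

### A.1 Lemmas

Constants are absolute in Lemmas 1, 2 and 6. Lemmas 3–5 assume the conditions of Proposition 2, and their constants depend only on $A$ and $\delta$.

**Lemma 1.** *Under C1, $\mathrm E\|x\|_2^2\le C$. For $\|\beta\|_{\mathcal H}\le1$ and $\mu>0$,*
$$\mathrm E\langle X-\widehat X,\beta\rangle_{L^2}^2\le C(\rho^2+J^{-1}),\qquad\sum_m\min(1,\mathrm Ex_m^2/\mu)\le C\{\mu^{-1/9}+(J\mu)^{-1/4}\}.$$
*In particular,*
$$\mathcal E(\beta_u)\le2\|u-\theta\|_{\Sigma_0}^2+C(\rho^2+J^{-1}).\tag{S2}$$

**Lemma 2.** *Take $N$ subjects from a dataset $k$ satisfying C1 and C2. Put $G=N^{-1}\sum_ix_ix_i^\top$ and*
$$\Delta=\sup_{\|v\|_2\le1}\Big|N^{-1}\sum_i|x_i^\top v|-\mathrm E|x^\top v|\Big| .$$
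*Then $\mathrm E\Delta^2\le C/N$ and $\Sigma_k\preceq2A(G+\Delta^2I)$.*

**Lemma 3.** *Let $\lambda\ge\lambda_*=\max[\bar\kappa^{-1}\{\bar\kappa/(ns)\}^{9/10},\eta,1/n]$. With probability at least $1-\delta/4$,*
$$\|\hat u_{\mathcal K,\lambda}-\theta\|_{\Sigma_0}^2+\|u_{\mathcal K,\lambda}-\theta\|_*^2\le C\bar\kappa\lambda .$$
*The same holds for $\{0\}$ in place of $\mathcal K$, with $s=\bar\kappa=1$ and $h=0$.*

**Lemma 4.** *There are a constant $C_0$ and an event $\mathcal G$, determined by Part III of the target, with $\Pr(\mathcal G)\ge1-\delta/4$ and the following properties on $\mathcal G$.*

*(a) For all $v$, $\ \|v\|_{\Sigma_0}^2\le C(\|v\|_*^2+\|v\|_2^2/n)$.*

*(b) Let $k\in\mathcal K\cup\{0\}$ and $B\le n_1$. Condition on all data except Part II of dataset $k$, and fix $u,v,r$ with $\|u-\theta\|_*\le r$ and $\|u-v\|_*>4r$. Suppose that $r^2\ge C_0\kappa(B/n+\eta)$ if $k\in\mathcal K$, and that $r\ge\tau_B$ if $k=0$. Then $u\succ_{k,B}v$ fails with probability at most $e^{-B}$.*

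**Lemma 5.** *Let $\ell=\lfloor L\rfloor$. Then $\mathcal K\in\mathbb A_\ell$ and $\log|\mathbb A_\ell|\le3s\ell$.*

*Suppose also that $B=11\ell+b\le n_1$, and fix $r$ with $r^2\ge C_0\kappa(B/n+\eta)$. Outside an event of probability at most $16e^{-b}$, the following holds: if $\mathcal G$ occurs and $\|u_{\mathcal K,\lambda}-\theta\|_*\le r$, then the short list contains an entry $u$ with $\|u-\theta\|_*\le5r$.*

**Lemma 6.** *For each $d\ge1$ and $r>0$, there are a symmetric random vector $\omega\in\mathbb R^d$ and a finite set $\mathbb V\subset\mathbb R^d$ such that:*

- *$\mathrm E\omega\omega^\top=I$, and $\|v\|_2\le C\,\mathrm E|v^\top\omega|$ for all $v$;*
- *$\mathbb V$ lies in a product of $d$ two-point subsets of $[-r/\sqrt d,r/\sqrt d]$;*
- *$|\omega^\top a|\le4r$ for all $a\in\mathbb V$;*
- *$\log|\mathbb V|\ge0.24d$, and distinct points of $\mathbb V$ have squared distance at least $r^2/50$.*

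### A.2 Proofs

**Proof of Lemma 1.** Let $a_m=\langle X,\phi_m\rangle_{L^2}$ and $X_M=\sum_{m\le M}a_m\phi_m$. Then $(\Phi^\top Z/J)_m=a_m+e_m$, where
$$e_m=J^{-1}\sum_j\phi_m(t_j)\{(X-X_M)(t_j)+\epsilon_j\}.$$
Cauchy–Schwarz gives $\|X-X_M\|_\infty^2\le CJ^{-3}\|X\|_{\mathcal H}^2$. Together with $\mathrm E\epsilon\epsilon^\top\preceq I$, this yields $\mathrm Ee_m^2\le C/J$.

Since $\hat b_m=(a_m+e_m)/(1+\rho w_m)$, we have $|\hat b_m-a_m|\le\rho w_m|a_m|+|e_m|$. Hence
$$\mathrm E\langle X-\widehat X,\beta\rangle_{L^2}^2\le\sum_{m\le M}\frac{\mathrm E(\hat b_m-a_m)^2}{1+w_m}+\sum_{m>M}\frac{\mathrm Ea_m^2}{1+w_m}\le C(\rho^2+J^{-1}).$$

Next, $\mathrm Ex_m^2\le2m^{-8}(1+w_m)\mathrm Ea_m^2+Cm^{-4}/J$, and these bounds sum to at most $C$. In the truncated sum, splitting at $m=\mu^{-1/9}$ shows that the first term contributes at most $3\mu^{-1/9}$. Comparison with an integral shows that the second contributes at most $C(J\mu)^{-1/4}$. ∎

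**Proof of Lemma 2.** Let $\sigma_i$ be independent random signs. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12), applied with the convex function $t^2$, give
$$\mathrm E\Delta^2\le16\,\mathrm E\Big\|N^{-1}\sum_i\sigma_ix_i\Big\|_2^2\le C/N.$$
By C2,
$$\|v\|_{\Sigma_k}\le\sqrt A\Big(N^{-1}\sum_i|x_i^\top v|+\Delta\|v\|_2\Big).\tag{S3}$$
The average on the right is at most $\|v\|_G$. ∎

**Proof of Lemma 3.** Consider any ridge fit $H^{-1}g$, with $H=G+\lambda I$, on $N$ subjects from the datasets in $\mathcal K\cup\{0\}$. Write $Y_i=x_i^\top\theta+\psi_i+\varepsilon_i$ and $\bar\psi^2=N^{-1}\sum_i\psi_i^2$. By Lemma 1 and C3, $\mathrm E\bar\psi^2\le C\eta$. For target subjects, $\mathrm E\bar\psi^2\le C/J$. We have
$$H^{-1}g-\theta=H^{-1}\Big(-\lambda\theta+N^{-1}\sum_ix_i\psi_i+N^{-1}\sum_ix_i\varepsilon_i\Big).$$
Given the curves and measurement errors, the mean and covariance of this vector therefore satisfy
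$$\|\text{mean}\|_H\le\sqrt\lambda+\bar\psi,\qquad\text{covariance}\preceq H^{-1}/N.\tag{S4}$$

For $\hat u_{\mathcal K,\lambda}$, we have $N=sn_1$ and $G=s^{-1}\sum_{k\in\mathcal K}G_k$. Let $\bar\Delta^2$ be the average over $\mathcal K$ of the variables $\Delta^2$ from Lemma 2. Then
$$\Sigma_0\preceq2A\bar\kappa(G+\bar\Delta^2I).$$
With probability at least $1-\delta/8$, both $\bar\Delta^2\le C/n\le C\lambda$ and $\bar\psi^2\le C\lambda$. On this event, $\Sigma_0+\mu I\preceq C\bar\kappa H$ with $\mu=\bar\kappa\lambda$.

By (S4), (S1) and Lemma 1, the conditional mean of $\|\hat u_{\mathcal K,\lambda}-\theta\|_{\Sigma_0}^2$ is then at most
$$C\mu+\frac{C\bar\kappa}{ns}\mathrm{tr}\{\Sigma_0(\Sigma_0+\mu I)^{-1}\}\le C\mu+\frac{C\bar\kappa}{ns}(\mu^{-1/9}+1)\le C\mu .$$
Here we used $J\mu\ge1$ and $\bar\kappa/(ns)\le\min(\mu^{10/9},\mu)$.

Finally, $\|\theta\|_2\le1$ implies $\|u_{\mathcal K,\lambda}-\theta\|_*\le2\|\hat u_{\mathcal K,\lambda}-\theta\|_*$. Part III is independent of the fit, and $\mathrm E\|v\|_*\le\|v\|_{\Sigma_0}$ for fixed $v$. Two applications of Markov's inequality complete the proof. The target case is identical. ∎

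**Proof of Lemma 4.** Let $\Delta_0$ be the variable of Lemma 2 for Part III of the target. Take $\mathcal G=\{\Delta_0^2\le C/n\}$ with $C$ large enough. Then (a) follows from (S3). On $\mathcal G$ we also have
$$\|y\|_*^2\le2\|y\|_{\Sigma_0}^2+C\|y\|_2^2/n .$$

Consider one block of a source $k\in\mathcal K$, with $H=G+I/N$ and its own variable $\Delta$. From $\Sigma_0\preceq\kappa\Sigma_k$ and Lemma 2,
$$f_{uv}(y)^2\le\|y\|_*^2\le C\kappa(1+N\Delta^2)\|y\|_H^2\quad\text{for all }y.$$
By (S4), the mean of $f_{uv}(\tilde u-\theta)^2$, given the curves and measurement errors, is at most
$$C\kappa(1+N\Delta^2)(N^{-1}+\bar\psi^2).$$
Apply Markov's inequality to $N\Delta^2$, to $\bar\psi^2$, and conditionally to $f_{uv}(\tilde u-\theta)^2$. Since $N^{-1}\le CB/n$, a large enough $C_0$ gives $|f_{uv}(\tilde u-\theta)|\le r$ with probability at least $29/30$. In that case
$$f_{uv}\big(\tilde u-(u+v)/2\big)=\tfrac12\|u-v\|_*+f_{uv}(\tilde u-\theta)+f_{uv}(\theta-u)>0 .$$
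The blocks are independent. Thus at least half of them fail with probability at most $2^B30^{-B/2}\le e^{-B}$. For $k=0$, replace $\kappa$ by $1$ and $\eta$ by $1/J$. ∎

**Proof of Lemma 5.** The choice of $\ell$ gives $Ke^{-\ell}<s\le Ke^{1-\ell}$, so $\mathcal K\in\mathbb A_\ell$. The inequality $\sum_{i\le t}\binom Ki\le(eK/t)^t$, with $t=Ke^{1-\ell}<3s$, gives $\log|\mathbb A_\ell|\le3s\ell$.

*Step 1: $\mathcal K$ wins at most $s/2$ rounds, whatever the data.* Let $y$ be the $\nu_{k-1}$-mass of the winners of round $k$. For every pair of winners, at least one of the two relations $\succ_{k,B}$ between them fails. Summing over pairs gives $y^2\le2e^{-11\ell}y$. The normalizing factor of a round is therefore at most $1+2e^{-\ell}$. If $\mathcal K$ wins $t$ rounds, then
$$1\ge\nu_K(\mathcal K)\ge\exp(-3s\ell+10\ell t-2Ke^{-\ell})\ge\exp(10\ell t-5s\ell),$$
so $t\le s/2$.

*Step 2: few transferable sources vote badly.* Let $\mathcal G'$ be the event that $\mathcal G$ occurs and $\|u_{\mathcal K,\lambda}-\theta\|_*\le r$. Define
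$$\mathcal N=\{\mathcal A:\|u_{\mathcal A,\lambda}-u_{\mathcal K,\lambda}\|_*\le4r\},\qquad
q_k=\nu_{k-1}\{\mathcal A\notin\mathcal N:u_{\mathcal K,\lambda}\not\succ_{k,B}u_{\mathcal A,\lambda}\}.$$
For $k\in\mathcal K$, Part II of source $k$ is independent of the candidates, the seminorm, $\nu_{k-1}$ and $\mathcal G'$ jointly. Lemma 4 gives $\mathrm E(q_k1_{\mathcal G'})\le e^{-B}$.

Call $k\in\mathcal K$ unlucky if $\mathcal G'$ occurs and $q_k>e^{-11\ell}/2$. The expected number of unlucky sources is at most $2se^{-b}$. Hence there are at most $s/4$ of them, except with probability at most $8e^{-b}$.

*Step 3: sampling.* Suppose that $\mathcal G'$ occurs and that at most $s/4$ sources are unlucky. By Step 1, at least $s/4$ indices $k\in\mathcal K$ are not unlucky and give rounds that $\mathcal K$ does not win. For each of them, $\nu_{k-1}(\mathcal N)+q_k>e^{-11\ell}$, so $\nu_{k-1}(\mathcal N)>e^{-11\ell}/2$.

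The sampling distribution thus gives $\mathcal N$ mass at least $se^{-11\ell}/(8K)\ge e^{-12\ell}/8$. All the draws miss $\mathcal N$ with probability at most $\exp(-e^b/8)\le8e^{-b}$. ∎

**Proof of Lemma 6.** Kashin's theorem (Kashin, 1977; Ball, 1997, Lecture 4) provides an absolute $c>0$ and, for each $d$, an orthogonal matrix $U$ such that
$$\|v\|_1+\|Uv\|_1\ge c\sqrt d\,\|v\|_2\quad\text{for all }v.$$
Let $\omega$ be $\pm\sqrt d$ times a uniformly chosen row of $I$ or $U$, with a random sign. This gives the first property.

Let $\sigma$ be uniform on $\{\pm1\}^d$, and let $R_i$ be a nearest integer to $(U\sigma)_i/8$. Rounding $y$ gives an integer of modulus at most $4y^2$, so $\mathrm E|R_i|\le1/16$. Gibbs' inequality, against the law on the integers proportional to $e^{-3|t|}$, bounds the entropy of $R_i$ by
$$\frac3{16}+\log\frac{1+e^{-3}}{1-e^{-3}}<\frac{\log2}2 .$$
By subadditivity of entropy, $(R_1,\dots,R_d)$ is constant on some set $V$ of at least $2^{d/2}$ sign vectors.

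A Hamming ball of radius $d/50$ has at most $(50e)^{d/50}$ points. Greedy selection therefore gives $V'\subset V$ with $\log|V'|\ge0.24d$ and pairwise Hamming distances above $d/50$. Fix $\sigma_0\in V$ and set
$$\mathbb V=\{r(\sigma-\sigma_0)/(2\sqrt d):\sigma\in V'\}.$$
The second and fourth properties are immediate. The third follows from $\|\sigma-\sigma_0\|_\infty\le2$ and $\|U(\sigma-\sigma_0)\|_\infty\le8$. ∎

**Proof of Proposition 1.** Put $T_k=H_k^{-1}D_k^\top/n$ and $S_k=D_kT_k$. Then $0\preceq S_k\preceq I$ and $d_k=T_k(I-S_k)Y^{(k)}$. Direct computation gives
$$P_k\succeq H_k,\qquad\|T_ky\|_{P_k}^2\le\|y\|_2^2/n,\qquad T_kT_k^\top=P_k^{-1}/n.\tag{S5}$$
By (S1), Jensen's inequality and Lemma 1,
$$n^{-1}\mathrm{tr}(H_kP_k^{-1})=n^{-1}\mathrm{tr}(\Omega_kH_k^{-1})=O_p(a_n).\tag{S6}$$
Write $\mathrm E'$ for expectation given all curves and measurement errors.

*Local estimators.* Let $c_k^*$ contain the first $M$ coefficients of $\beta^{(k)}$. Write $Y^{(k)}=f_k+\varepsilon^{(k)}$ with $f_k=D_kc_k^*+\psi_k$. Lemma 1 gives $\|\psi_k\|_2^2/n=O_p(a_n)$. We have
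$$\hat c_k-c_k^*=-\lambda H_k^{-1}Wc_k^*+T_k\psi_k+T_k\varepsilon^{(k)}.$$
The first term has squared $H_k$-norm at most $\lambda$. Hence (S5) and (S6) give $\|\hat c_k-c_k^*\|_{H_k}^2=O_p(a_n)$.

*Signal in the correction.* Split $d_k=\bar d_k+e_k$, where $\bar d_k=T_k(I-S_k)f_k$ and $e_k=T_k(I-S_k)\varepsilon^{(k)}$. The minimizing property of a ridge fit gives
$$\|\bar d_k\|_{P_k}^2\le\|(I-S_k)f_k\|_2^2/n\le\|\psi_k\|_2^2/n+\lambda=O_p(a_n).$$
Also $\mathrm E'e_ke_k^\top\preceq P_k^{-1}/n$, so $\|d_0\|_{H_0}^2=O_p(a_n)$.

For a large fixed $t$, all the weights $z_k=1/\hat v_k$ lie in $[1/t,t]$ with probability as close to one as desired. Put $P(z)=\sum_kz_kP_k$. For any vectors $y_k$, completing the square gives
$$\Big\|P(z)^{-1}\sum_kz_kP_ky_k\Big\|_{P(z)}^2\le\sum_kz_k\|y_k\|_{P_k}^2.\tag{S7}$$
Since $H_0\preceq tP(z)$, the $\bar d_k$ contribute $O_p(a_n)$ to the weighted average in (3), in squared $H_0$-norm.

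*Noise in the correction.* The weights depend on the noise, so we need a bound that is uniform in $z$. Define
$$F(z)=H_0^{1/2}P(z)^{-1}\sum_kz_kP_ke_k .$$
This function is holomorphic where all $\mathrm{Re}\,z_k>0$. Fix a circle $\mathcal C$ in the right half-plane that encloses $[1/t,t]$, and put $P=\sum_kP_k$.

For $z\in\mathcal C^{K+1}$, the Hermitian part of $P^{-1/2}P(z)P^{-1/2}$ is at least $(\min_k\mathrm{Re}\,z_k)I$. The inverse of this matrix therefore has bounded norm. By conditional independence, the vector $P^{-1/2}\sum_kz_kP_ke_k$ has second-moment matrix at most $CI/n$. Consequently,
$$\mathrm E'\|F(z)\|_2^2\le C\,\mathrm{tr}(H_0P^{-1})/n\le C\,\mathrm{tr}(H_0P_0^{-1})/n .$$
Cauchy's integral formula and (S6) now give
$$\mathrm E'\sup_{z\in[1/t,t]^{K+1}}\|F(z)\|_2^2\le C_{t,K}\int_{\mathcal C^{K+1}}\mathrm E'\|F(z)\|_2^2\,|dz|=O_p(a_n).$$
Thus $\|\hat c_C-c_0^*\|_{H_0}^2=O_p(a_n)$. This proves (i), because the estimation error equals $\|\hat c_C-c_0^*\|_{\Omega_0}^2$.

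*Parts (ii) and (iii).* Optimality of (4) in $c_0$ gives $\|2\widehat P_0(\hat c_{PC}-\hat c_0)\|_2\le K\zeta$. Therefore
$$\|\hat c_{PC}-\hat c_0\|_{H_0}^2\le\|\hat c_{PC}-\hat c_0\|_{P_0}^2\le\Big(\frac{K\zeta\hat v_0}{2n}\Big)^2\|H_0^{-1}\|_2,$$
which proves (ii). For $v=(I+W)^{1/2}y$, Lemma 2 gives
$$\|v\|_{\Sigma_0}^2\le2A\{1+\Delta^2(\|H_0^{-1}\|_2+\lambda^{-1})\}\|y\|_{H_0}^2 .$$
The factor in braces is $O_p(1)$ when $\lambda\ge1/n$. Now (S2) proves (iii).

*Remark 1.* Quadrature adds $-T_ky$ to $d_k$, where $y_i$ is the inner product of $\phi^\top\hat c_k$ with the difference of the smoothed curves at parameters $0$ and $\rho$. This difference has no constant term. The coefficient bounds in the proof of Lemma 1 give
$$\|y\|_2^2/n=O_p(\rho^2+J^{-1})\,\hat c_k^\top W\hat c_k=O_p\{(\rho^2+J^{-1})a_n/\lambda\}.$$
This is $O_p(a_n)$, and (S5) and (S7) absorb it. ∎

**Proof of Proposition 2.** The levels satisfy
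$$\sum_ve^{-B(v)}\le e^{-b}\Big(1+2\sum_{\ell\ge1,\,j\ge0}e^{-\ell-j}\Big)\le3e^{-b}.$$
The lists do not depend on Part II of the target. Condition on them and on the other data, and suppose that $\mathcal G$ occurs. Fix an entry $u$, and put $r=\max\{\|u-\theta\|_*,\tau_{B(u)}\}$.

Consider an entry $v$ with $\|u-v\|_*>4r$, and let $B=\max\{B(u),B(v)\}$. If $\|u-v\|_*\le4\tau_B$, then $B(v)>B(u)$, so $u$ defeats $v$. Otherwise Lemma 4, with radius $\max(r,\tau_B)$, shows that $u$ defeats $v$ except with probability at most $e^{-B(v)}$.

Hence $\mathrm{rad}(\hat u)\le\mathrm{rad}(u)\le4r$, except with probability at most $3e^{-b}$. One of $u,\hat u$ fails to defeat the other, so $\|\hat u-u\|_*\le4r$. All entries lie in the unit ball. Lemma 4(a) and (S2) therefore give
$$\|\hat u-\theta\|_{\Sigma_0}^2+\mathcal E(\hat\beta_S^{(0)})\le C\{\|u-\theta\|_*^2+B(u)/n+1/J\}.\tag{S8}$$

Taking the target-only entry and using Lemma 3 gives the bound $C(n^{-9/10}+J^{-1})$. This uses no assumption on the sources.

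It remains to treat the case where the second argument of the outer minimum in (5) is the smaller one. Then $\bar\kappa\le s$ and $\lambda_*\le1$. Take $\ell=\lfloor L\rfloor$ and the smallest $j$ with $\lambda=2^j/n\ge\lambda_*$. Since $\bar\kappa/n\le\min(\kappa,s)L/n$, we have
$$j/n\le\bar\kappa\lambda\le2\bar\kappa\lambda_*\le2\mathcal R .$$
We distinguish two cases.

- If $sL/n\le\kappa(L/n+\eta)$, take $u=u_{\mathcal K,\lambda}$ from the full list. Its level is at most $C(sL+j)\le Cn\mathcal R$, and Lemma 3 gives $\|u-\theta\|_*^2\le C\mathcal R$.
- Otherwise, apply Lemmas 3 and 5 with $r^2=C\{\bar\kappa\lambda+\kappa(L/n+\eta)\}$. The short list contains an entry with $\|u-\theta\|_*^2\le C\mathcal R$, and its level is at most $C(L+j)\le Cn\mathcal R$.

In both cases (S8) gives the claim. The total failure probability is at most $\delta/4+\delta/4+19e^{-b}\le\delta$. If the required list was omitted, then $n_1\le Cn\mathcal R$. The claim is then trivial, because the error of every entry is bounded.

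*Remark 3.* Let $G$ be the Gram matrix of all $n$ target subjects, and put $Q=\Sigma_0+\mathcal RI$. Note that $\mathcal R\ge\max(1/n,1/J)$. Bounded kurtosis, (S1) and Lemma 1 give
$$\mathrm E\|Q^{-1/2}(G-\Sigma_0)Q^{-1/2}\|_F^2\le\frac{\mathrm E(x^\top Q^{-1}x)^2}n\le\frac{A'\{\mathrm{tr}(\Sigma_0Q^{-1})\}^2}n\le C .$$
Thus $G\preceq CQ$ with probability at least $1-\delta$. By (S8), $\|\hat u-\theta\|_G^2\le C\mathcal R$. ∎

**Proof of Proposition 3.** We have $\mathcal R\le\sum_{i=0}^4\mathcal R_i$, where $\mathcal R_0=1/J$ and
$$\begin{aligned}
\mathcal R_1&=\min[n^{-9/10},\{\bar\kappa/(ns)\}^{9/10}],&\mathcal R_2&=\min(n^{-9/10},\bar\kappa\eta),\\
\mathcal R_3&=\min(n^{-9/10},sL/n,\kappa\eta),&\mathcal R_4&=\min(n^{-9/10},sL/n,\kappa L/n).
\end{aligned}$$
It suffices to prove a lower bound of each order. Only the last two use $s\le K/2$.

*Step 1: the term $\mathcal R_0$.* In every dataset, let $X$ be a constant function with a $N(0,1/J)$ value. Take $\beta^{(k)}=\phi_1$ and independent standard normal errors. Then $\mathrm{var}(\langle X,\phi_1\rangle_{L^2}\mid Z)=1/(2J)$, which bounds the error of every rule from below.

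*Step 2: a common reduction.* Take $d\ge30$ and $r^2\le10^{-9}d^{-9}$, with $\omega$ and $\mathbb V$ from Lemma 6. Put $\gamma=10^{-5}d^{-5}$ and
$$X_{[z]}=\sqrt\gamma\sum_{m\le d}z_m\phi_{m+1},\qquad\beta_{[a]}=\tfrac12\phi_1+\gamma^{-1/2}\sum_{m\le d}a_m\phi_{m+1}.$$
Then $\langle X_{[z]},\beta_{[a]}\rangle_{L^2}=z^\top a$. Moreover, $\|\beta_{[a]}\|_{\mathcal H}\le1$ if $\|a\|_2\le r$, and $\mathrm E\|X_{[z]}\|_{\mathcal H}^2\le1/2$ if $\mathrm E\|z\|_2^2\le17d$.

In what follows, $Z$ is the vector of grid values of $X_{[z]}$. The score $z$ is a multiple of $\omega$ plus an independent centered Gaussian vector, either of which may vanish. Condition C2 holds with an absolute $A_0$, since $\mathrm E|V+V'|\ge\max(\mathrm E|V|,\mathrm E|V'|)$ for independent centered $V,V'$. The matrix inequalities in C3 need only be checked for the scores.

Under hypothesis $a\in\mathbb V$, the target has $z=\omega$, slope $\beta_{[a]}$ and standard normal response errors. Its Kullback–Leibler divergence from the target with $a=0$ is at most $nr^2/2$.

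Suppose that, for every $a$, the law of all the data has divergence at most $0.09d$ from one fixed law. A rule with error below $r^2/200$ identifies $a$, by the triangle inequality. Fano's inequality then shows that the error is at least $r^2/200$ with probability at least
$$1-\frac{0.09d+\log2}{0.24d}\ge\frac12$$
for some $a$. If the law under $a$ is a mixture of laws satisfying C3, the conclusion holds for one of its components. Below, $c_1$ is a sufficiently small absolute constant. Each choice of $r$ then satisfies $r^2\le10^{-9}d^{-9}$ and $nr^2/2\le0.01d$.

*Step 3: the term $\mathcal R_1$.* Give $s$ sources the score $\bar\kappa^{-1/2}\omega$, slope $\beta_{[a]}$ and standard normal response errors. Let the other sources not depend on $a$. The divergence is at most $Nr^2/2$, where $N=n+ns/\bar\kappa$. Take $d=\lceil30N^{1/10}\rceil$ and $r^2=c_1d/N$, which has order $\mathcal R_1$.

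*Step 4: the term $\mathcal R_2$.* Suppose that a source has $Y=z^\top a'$, where $\|a'\|_2\le r$ and
$$\mathrm E\{z^\top(a'-a)\}^2\le\eta/8.\tag{S9}$$
We claim that its observed law is compatible with C1 and with the slope condition in C3. If $h^2\ge1/J$, take the slope $\beta_{[a']}$. Otherwise take the slope $\beta_{[a]}$, the curve $X_{[z]}+2z^\top(a'-a)\phi_1$, and $\epsilon_j=-2z^\top(a'-a)$ for all $j$. This leaves $(Z,Y)$ unchanged. Also $\mathrm E\epsilon_j^2\le1/J$, so $\mathrm E\epsilon\epsilon^\top\preceq I$ and $\mathrm E\|X\|_{\mathcal H}^2\le1$.

Now give every source $z=\bar\kappa^{-1/2}\omega$ and $Y=0$. Take $d=\lceil30n^{1/10}\rceil$ and $r^2=c_1\min(d/n,\bar\kappa\eta)$. Then (S9) holds with $a'=0$, and the sources carry no information about $a$. This gives $\mathcal R_2$.

*Step 5: a layout of sources.* If $s<240$, then $\mathcal R_1\ge cn^{-9/10}$ and the proof is complete. Assume $s\ge240$, and put
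$$p=\min\{\lfloor\log_4(2K/s)\rfloor,\lceil n^{1/10}\rceil\},\qquad q=\min\{\lfloor s/8\rfloor,\lceil30n^{1/10}/p\rceil\},$$
$$d=pq,\qquad s'=\lfloor s/(8q)\rfloor .$$
Then $p\ge1$, $30\le d\le32n^{1/10}$, $p\ge c\min(L,n^{1/10})$ and $d\ge c\min(sL,n^{1/10})$.

Split the coordinates into $q$ groups of size $p$. By Lemma 6, the restriction of $a$ to a group lies in a fixed set of $2^p$ vectors, which we extend by zero outside the group. For each group and each such vector $a'$, form a *cell* of $2^ps'$ sources with label $a'$ and score
$$z=\kappa^{-1/2}\omega+4\sqrt q\,\chi .$$
Here $\chi$ is standard normal on that group and zero elsewhere, so $\mathrm E\|z\|_2^2\le17d$.

These cells use $q4^ps'\le K/4$ sources. The remaining sources form one further cell, with $\chi=0$ and $a'=0$. Under hypothesis $a$, call this last cell *correct*, together with the $q$ cells whose labels are restrictions of $a$. In every correct cell, $\chi^\top a'=\chi^\top a$.

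Let $\mathcal K$ consist of any $s'$ sources from each of those $q$ cells and any $s-qs'$ sources from the last cell. Each of them has $\mathrm Ezz^\top\succeq I/\kappa$. The average of these matrices is at least $(16qs'/s)I\succeq I$. Both matrix inequalities in C3 therefore hold, even with $\bar\kappa=1$.

*Step 6: the term $\mathcal R_3$.* In each cell let $Y=z^\top a'$, so that the law of the sources does not depend on $a$. Take $r^2=c_1\min(d/n,\kappa\eta)$. In a correct cell, the left side of (S9) is at most $r^2/\kappa$. Step 4 shows that C3 holds, and we obtain $\mathcal R_3$. If $\kappa=\infty$, then $\mathcal R_4=\mathcal R_3$, so assume from now on that $\kappa<\infty$.

*Step 7: the term $\mathcal R_4$.* Take $r^2=c_1\min(d,\kappa p)/n$, $t=p/(100n)$ and $\alpha=e^{-p/100}$. In each cell let
$$Y=4\sqrt q\,\chi^\top a'+Y'.$$
Under the *reference law* $Q$ of a source, the subjects are i.i.d. and $Y'$ is independent of $(\omega,\chi)$. It takes the values $0,\ t^{-1/2},\ -t^{-1/2}$ with probabilities proportional to $1,\ t/2,\ t/2$. This law depends on the cell but not on $a$.

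For a correct cell, define also a law $P_a$ with i.i.d. subjects. Put $\mu=\kappa^{-1/2}\omega^\top a$, so that $|\mu|\le4r/\sqrt\kappa\le\sqrt t/2$. Given $(\omega,\chi)$, let $Y'=\mathrm{sign}(\mu)t^{-1/2}$ with probability $|\mu|\sqrt t$, and let $Y'=0$ otherwise. Then $Y$ has conditional mean $z^\top a$ and conditional variance at most $1/2$. Thus $P_a$ satisfies C1 with slope $\beta_{[a]}$.

The likelihood ratio of one subject is at most $1+t$. Since $\alpha(1+t)^n\le1$, there is a probability law $R_a$ such that
$$Q=\alpha P_a+(1-\alpha)R_a .$$

Mark each source in a correct cell independently with probability $\alpha$. Give marked sources the law $P_a$ and unmarked ones the law $R_a$. Give sources in incorrect cells their reference law. Given the marks, the sources are independent. Averaged over the marks, their joint law is the product $\mathbb Q$ of the reference laws.

Let $\mathcal M$ be the event that at least a fraction $3\alpha/4$ of every correct cell is marked. Markov's inequality, applied to the unmarked fraction, shows that one cell has this property with probability at least $\alpha/(4-3\alpha)\ge\alpha^4$. Hence
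$$\log\{1/\Pr(\mathcal M)\}\le4(q+1)p/100\le0.08d .$$

On $\mathcal M$, each of the $q$ labelled correct cells has at least $\tfrac34\alpha2^ps'\ge s'$ marked sources. The last cell has at least $\tfrac9{16}\alpha K\ge\tfrac9{32}\alpha4^ps\ge s$ of them. The set $\mathcal K$ of Step 5 can therefore be chosen among the marked sources.

Conditionally on $\mathcal M$, the law of the data is thus a mixture of laws satisfying C3. Under this mixture, the sources have density at most $1/\Pr(\mathcal M)$ with respect to $\mathbb Q$, so they add at most $0.08d$ to the divergence. Step 2 now gives a lower bound of order $r^2\ge c\mathcal R_4$. ∎
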